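# The Star Coloring Formulation of a Path Has Quadratic Chvátal Rank for Every Fixed $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate the maximum $k$-star colorable subgraph polytope of the path on $n$ nodes for $k\ge 3$. The polytope has an exact extended formulation of size $O(nk^2)$. Nevertheless, every finite set of positive integers occurs among the coefficients of a single facet if the path is long enough. Our main result is that, for fixed $k\ge3$, the natural integer programming formulation has Chvátal rank $\Theta(n^2)$. The lower bound holds for every formulation in the same variables whose coefficients are integers of absolute value at most $2^{n/1000}$. Finally, we give explicit graphs of bounded degree and bounded pathwidth for which the edge formulation of the stable set problem has Chvátal rank at least quadratic in the number of nodes.

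## 1. Introduction

A proper node coloring is a *star coloring* if every path on four nodes receives at least three colors. Such colorings model the direct computation of sparse Hessians, see Coleman and Moré [6]. Hojny and Pfetsch [9] introduced the polytope $\mathrm P^\star_k(G)$ spanned by the star colorings of induced subgraphs of $G$ with at most $k$ colors. Their integer programming formulation consists of packing, edge, and star inequalities.

They observed that this polytope is complicated already for path graphs, and conjectured that longer paths keep producing new types of facets. For $k=2$, they completely described a projection of the polytope of a path, and they asked for techniques that yield complete descriptions for $k>2$.

The goal of this paper is to determine how complicated the case $k\ge3$ is on the path $P_n$ with $n$ nodes. We first show that variables for the color pairs on edges suffice for a complete description, for every $k$ (Theorem 1). In the original variables the situation is quite different. For $k\ge3$, a facet can carry out the Euclidean algorithm along the path, and so arbitrary prescribed positive integers occur as coefficients (Theorem 7).

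We then study how far the formulation of [9] is from its integer hull. We prove that, for fixed $k\ge 3$, exactly $\Theta(n^2)$ rounds of Chvátal–Gomory cuts are needed on $P_n$ (Theorem 13). The lower bound persists after adding all valid inequalities with integer coefficients of absolute value at most $2^{n/1000}$. It also carries over to the stable set problem, on graphs of maximum degree at most 13 and pathwidth at most 19 (Theorem 15).

The Chvátal rank goes back to [4]. Chvátal, Cook, and Hartmann [5] proved lower bounds for several combinatorial problems, including a linear bound for stable sets. For polytopes in $[0,1]^N$, Eisenbrand and Schulz [8] proved the upper bound $O(N^2\log N)$, and lower bounds slightly above $N$ appear in [8] and in Pokutta and Stauffer [11]. Rothvoß and Sanità [12] obtained the lower bound $\Omega(N^2)$. Their polytope is designed for this purpose: it is the convex hull of one fractional point and the solutions of a knapsack constraint with random, exponentially large weights.

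To the best of our knowledge, no bound superlinear in the number of variables was known for the standard formulation of a combinatorial problem. Our formulations are explicit and consist of $O(N)$ constraints with $0/1$ coefficients and bounded support. We use the method of [12] to turn a bound on the slack of valid inequalities into a bound on the rank. The new part is to obtain such a slack bound from local constraints.

The result contrasts with what is known for bounded treewidth, where a constant number of Sherali–Adams rounds suffices and extended formulations of linear size exist, see Bienstock and Özbay [2] and Kolman and Koutecký [10]. In particular, for fixed $k$ the existence of some linear-size formulation of $\mathrm P^\star_k(P_n)$ is not new. For the related co-2-plex polytope, even trees admit a description in the natural variables, see Dupont-Bouillard et al. [7].

The paper is organized as follows. Section 2 fixes notation, and Section 3 contains the extended formulation. In Section 4 we develop gadgets that perform arithmetic on the coefficients of valid inequalities. We apply them to facets in Section 5, to the Chvátal rank in Section 6, and to stable sets in Section 7.

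## 2. Notation and basic definitions

We write $[k]=\{1,\dots,k\}$. The elements of $[k]$ are *colors*, and those of $\{0\}\cup[k]$ are *symbols*, where $0$ means uncolored. A *star subcoloring* of $G=(V,E)$ assigns symbols to the nodes such that the colored nodes induce a star colored subgraph. The polytope $\mathrm P^\star_k(G)$ is the integer hull of the set $\mathrm L_k(G)$ of all $x\in\mathbb R_{\ge 0}^{V\times[k]}$ with

$$
\begin{aligned}
\textstyle\sum_{r\in[k]}x_{vr}&\le1 &&\text{for all } v\in V,\\
x_{ur}+x_{vr}&\le 1&&\text{for all }\{u,v\}\in E,\ r\in[k],\\
\textstyle\sum_{v\in P}(x_{vr}+x_{vs})&\le3&&\text{for all paths $P$ on four nodes and colors } r\ne s .
\end{aligned}
$$

It is full-dimensional, since it contains $0$ and the unit vectors. We abbreviate $x_{v0}:=1-\sum_{r\in[k]}x_{vr}$.

A *weight function* $c$ assigns a number $c(v,s)$ to pairs of a node and a symbol. The weight of an assignment $\phi$ is $\sum_v c(v,\phi(v))$. Up to an additive constant, this is the linear function of $x$ with coefficients $c(v,r)-c(v,0)$.

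A *cut* for a polytope $L$ is an inequality $\langle a,x\rangle\le b$ with integral $a$ and $b$ such that $\langle a,x\rangle<b+1$ holds on $L$. Let $L^{(0)}=L$, and let $L^{(t+1)}$ be the set of points of $L^{(t)}$ that satisfy all cuts for $L^{(t)}$. The *Chvátal rank* of $L$ is the least $t$ for which $L^{(t)}$ is the integer hull of $L$.

## 3. An extended formulation for path graphs

Label the nodes of $P_n$ consecutively by $1,\dots,n$. For $i\in[n-1]$ and symbols $r,s$, the variable $z_i(r,s)$ indicates that nodes $i$ and $i+1$ receive $r$ and $s$.

**Theorem 1.** *Let $n\ge2$ and $k\ge1$. Then $x\in \mathrm P^\star_k(P_n)$ if and only if there is $z\ge0$ with $z_i(r,r)=0$ for all colors $r$ and*

$$\sum_s z_i(r,s)=x_{ir},\qquad \sum_r z_i(r,s)=x_{i+1,s}\qquad\text{for all $i\in[n-1]$ and all symbols,}\tag{1}$$

$$z_{i-1}(s,r)+z_i(r,s)+z_{i+1}(s,r)\le x_{ir}+x_{i+1,s}\qquad\text{for $2\le i\le n-2$ and colors } r\ne s.\tag{2}$$

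*Proof.* Consider a star subcoloring. If $z_i(r,s)=0$, then (2) follows from (1). Otherwise its right-hand side is $2$, and the three terms on the left are not all $1$. So the system is valid.

For the converse, it suffices to consider a rational solution, say with common denominator $N$. Place $Nz_i(r,s)$ dominoes of type $(r,s)$ on edge $\{i,i+1\}$. For each inner node $i$ and each symbol $r$, we match the dominoes that end there in $r$ with those that start there in $r$. A matched pair of types $(s,r)$ and $(r,s)$ is a *return*. We claim that the number of such returns can be made equal to

$$t_i(r,s)=N\max\{0,\ z_{i-1}(s,r)+z_i(r,s)-x_{ir}\}$$

for all $s$ simultaneously.

Indeed, $t_i(r,s)$ is positive for at most one $s$, and we form these returns first. Suppose that $m$ dominoes remain on each side. For each $s$, at most $m$ of these $2m$ dominoes have $s$ at their other end. Hall's theorem then gives a matching without further returns.

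For colors $r\ne s$ we have $t_i(r,s)+t_{i+1}(s,r)\le Nz_i(r,s)$. This is (2) if both terms are positive, and it follows from (1) otherwise. Since dominoes of the same type are interchangeable, we can arrange that no domino with two colors is in a return at both ends. The dominoes then form $N$ star subcolorings with average $x$. □

**Corollary 2.** *The polytope $\mathrm P^\star_k(P_n)$ has a description with integer coefficients of absolute value $2^{O(nk^2)}$.*

*Proof.* Omit the variables fixed to zero and write the system as $Ax+Bz\le d$. Its projection is described by $u^\top Ax\le u^\top d$, where $u$ ranges over the extreme rays of $\{u\ge0: u^\top B=0\}$. By Cramer's rule, we may take the nonzero entries of $u$ to be absolute values of subdeterminants of $B$. This matrix has $O(nk^2)$ columns, each with at most eight nonzero entries, all $\pm1$. The claim follows from Hadamard's inequality. □

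## 4. Gadgets on path graphs

A *gadget* is a short path consisting of *junctions* and *inner nodes*. Each node has a list of permitted symbols, and junctions have the list $\{0,1,2,3\}$. We use four gadgets:

- $\mathsf S$ consists of an inner node with list $\{0,3\}$, followed by a junction.
- $\mathsf A$ has two inner nodes with lists $\{1,2,3\}$ between two junctions.
- $\mathsf T$ and $\mathsf D$ each have one inner node with list $\{0,3\}$ between two junctions.

A bar denotes the reversed gadget. A *chain* is a path formed by a sequence of gadgets in which consecutive gadgets share a junction. It starts with $\mathsf S$, ends with $\bar{\mathsf S}$, and never has $\mathsf A$ directly followed by $\bar{\mathsf A}$.

**In every second gadget of a chain, the names of colors 1 and 2 are interchanged.** We always describe a gadget in its own color names.

Seen from a gadget, each of its junctions has an inner and an outer neighbor. Given an assignment of symbols, color 1 at a junction is *marked* if the inner neighbor has color 3. Color 2 is marked if the outer neighbor has color 3. Thus a junction has one of the six *states* $0,1,1^*,2,2^*,3$, where the asterisk is the mark. Because of the interchange of names, the two gadgets at a junction agree on whether it is marked.

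Table 1 gives a set of *listed words* for each gadget. Its last two columns are explained below. Reversed gadgets have the reversed words, so $\bar{\mathsf T}=\mathsf T$. A *route* is a choice of one listed word for each gadget of the chain such that the states agree at all junctions.

**Table 1.** The gadgets.

| | listed words | pairs | condition |
|---|---|---|---|
| $\mathsf S$ | $01,\ 03,\ 30,\ 31^*,\ 32,\ 32^*$ | $\to(0,q)$ | $q\ge0$ |
| $\mathsf A$ | $1^*321,\ 0321,\ 2321,\ 1^*323,\ 2^*123,\ 1213,\ 0212^*,$ $3212^*,\ 2^*312^*,\ 2^*132^*,\ 1230,\ 1231^*,\ 1232$ | $(p,q)\to(p+q,q)$ | $p,q\ge0$ |
| $\mathsf T$ | $232,\ 1^*32^*,\ 032^*,\ 2^*31^*,\ 2^*30$, and $s0t$ for $s,t\in\{1,2^*,3\}$ | $(p,q)\to(p-q,p)$ | $p\ge q\ge0$ |
| $\mathsf D$ | $232,\ 1^*32,\ 032^*,\ 2^*31^*,\ 2^*30$, and $s0t$ for $s\in\{1,3\}$, $t\in\{1,2,2^*,3\}$ | $(p,q)\to(0,q)$ | $p\ge q\ge0$ |

**Lemma 3.** *Every listed word of every gadget of a chain lies on a route. Every route is a star subcoloring, and its marks are the ones defined above.*

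*Proof.* In each gadget, all six states occur at each junction. Hence every listed word can be extended in both directions.

By inspection, the marks on color 1 are correct. A mark on color 2 is a mark on color 1 of the adjacent gadget, so it is correct as well. Also by inspection, adjacent nodes never have the same color, and no listed word of $\mathsf A$ is bicolored.

Any other bicolored path on four nodes has a junction as one of its two middle nodes. Read inward from this junction, some listed word then starts with $rsr$ for colors $r,s$, and the outer neighbor has color $s$. There are four such beginnings.

- For $232$ with unmarked $2$, the outer neighbor does not have color 3.
- For $2^*12$, the outer neighbor has color 3 rather than 1.
- For $121$ at the left end of $\mathsf A$, the adjacent word would have to start with $21$, with unmarked $2$, when read from the junction in its own names. No listed word does.
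- For $323$ at the right end of $\mathsf A$, the adjacent word would have to start with $31$. This happens only at the right end of $\mathsf A$, and $\mathsf A\bar{\mathsf A}$ is excluded. □

A *weighting* of a gadget consists of functions $\alpha$ and $\beta$ on the states of its left and right junction, and functions $\mu$ and $\nu$ on the lists of its inner nodes, as far as these nodes exist. The *value* of a word is the sum of the corresponding function values. The *input pair* and the *output pair* of the weighting are

$$\big(\alpha(1)-\alpha(1^*),\ \alpha(2^*)-\alpha(2)\big)\qquad\text{and}\qquad\big(\beta(2^*)-\beta(2),\ \beta(1)-\beta(1^*)\big).$$

Reversing a gadget turns the pairs $(p,q)\to(p',q')$ into $(q',p')\to(q,p)$. For instance, $\bar{\mathsf A}$ maps $(p,q)$ to $(p,q-p)$.

Table 2 shows the *standard weightings*. They give value 0 to all listed words and have the pairs stated in Table 1.

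**Table 2.** Standard weightings. The values of $\alpha$ and $\beta$ are given in the order $0,1,1^*,2,2^*,3$.

| | $\alpha$ | inner nodes | $\beta$ |
|---|---|---|---|
| $\mathsf S$ | | $\mu(0)=0,\ \mu(3)=q$ | $-q,0,-q,-q,-q,0$ |
| $\mathsf A$ | $0,p,0,0,q,0$ | $\mu=(-q,q,0)$ and $\nu=(-p-q,0,-p)$ on $1,2,3$ | $-q,0,-q,-q,p,0$ |
| $\mathsf T$ | $-p,0,-p,-q,0,0$ | $\mu(0)=0,\ \mu(3)=p$ | $-p,0,-p,q-p,0,0$ |
| $\mathsf D$ | $0,p,0,0,q,p$ | $\mu(0)=-p,\ \mu(3)=0$ | $-q,0,-q,0,0,0$ |

**Lemma 4.** *Consider any weighting of $\mathsf A$, $\mathsf T$, or $\mathsf D$ with input pair $(p,q)$, or any weighting of $\mathsf S$ with $q:=\mu(3)-\mu(0)$.*

1. *If all listed words have value 0, then the weighting is the standard one, up to adding constants with sum zero to its functions.*
2. *In general, the output pair differs from the one in Table 1 by at most an absolute constant times the sum of the absolute values of the listed words.*

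*Proof.* For $\mathsf A$, normalize $\alpha(1^*)=\mu(3)=\beta(1)=0$. The first four words give $\nu(2)=\alpha(0)=\alpha(2)=\beta(3)=0$. Thus $\alpha(1)=p$ and $\alpha(2^*)=q$. The remaining values are determined as follows.

- The word $2^*123$ gives $\mu(1)=-q$.
- The word $1213$ gives $\mu(2)+\nu(1)=-p$. Then $0212^*$ gives $\beta(2^*)=p$, and $3212^*$ gives $\alpha(3)=0$.
- The word $2^*312^*$ gives $\nu(1)=-p-q$, and hence $\mu(2)=q$.
- The word $2^*132^*$ gives $\nu(3)=-p$.
- The last three words give $\beta(0)=\beta(1^*)=\beta(2)=-q$.

For $\mathsf T$, normalize $\alpha(1)=\beta(1)=0$. The words $s0t$ show that $\mu(0)=0$ and that $\alpha$ and $\beta$ vanish on $\{1,2^*,3\}$. Thus $\alpha(1^*)=-p$ and $\alpha(2)=-q$. Now $1^*32^*$ gives $\mu(3)=p$, and the other four words determine the other four values.

For $\mathsf D$, normalize $\mu(3)=\beta(2)=0$. The words $s0t$ show that $\beta$ vanishes on $\{1,2,2^*,3\}$ and that $\alpha(1)=\alpha(3)=-\mu(0)$. The first three words give $\alpha(2)=\alpha(1^*)=\alpha(0)=0$. Thus $\alpha(1)=p$ and $\alpha(2^*)=q$, which yields $\beta(1^*)=\beta(0)=-q$. The case of $\mathsf S$ is immediate.

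For the second part, each coordinate of the difference is a linear form in the weighting. By the first part, it vanishes whenever all listed words have value 0. It is therefore a fixed linear combination of their values. □

Only a few of the forbidden color patterns are needed to obtain valid inequalities. For $\mathsf A$, $\mathsf T$, $\mathsf D$, and their reverses, we call the pattern $3232$ *essential* when it is read inward starting at the outer neighbor of either junction. The pattern $1212$ on the four nodes of $\mathsf A$, and its reverse on $\bar{\mathsf A}$, are also essential.

**Lemma 5.** *Give each gadget of a chain a standard weighting that satisfies the condition in Table 1, such that the output pair and the input pair agree at every junction. Then the weightings add up to a weight function $c$ on the lists, and every route has weight 0.*

*Moreover, every assignment of symbols from the lists that has no equal colors on adjacent nodes and no essential pattern has weight at most 0.*

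*Proof.* Agreement of the pairs says exactly that the sum of the two contributions at a junction does not depend on the mark. So $c$ is well defined, and it suffices to show that the word of each gadget has value at most 0.

For $\mathsf A$, we distinguish the colors of the inner nodes.

| inner colors | $\mu+\nu$ | bound on the junctions |
|---|---|---|
| $12$ | $-q$ | $\alpha\le q$ and $\beta\le0$ |
| $13$ or $31$ | $-p-q$ | $\alpha\le q$ and $\beta\le p$, since the left state is not the unmarked $1$ |
| $21$ | $-p$ | $\alpha+\beta\le p$, since $1212$ is excluded |
| $23$ | $q-p$ | $\alpha\le p$ and $\beta=-q$, since the right state is $0$, $1^*$, or $2$ |
| $32$ | $0$ | $\alpha=0$ and $\beta\le0$, since the left state is $0$, $1^*$, or $2$ |

For the other gadgets, the claim is immediate if the inner symbol is $0$. So let it be $3$. Then the junctions have states in $\{0,1^*,2,2^*\}$.

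For $\mathsf S$, this gives $\beta=-q$. For $\mathsf T$, both $\alpha$ and $\beta$ are nonpositive, and a junction in state $0$ or $1^*$ contributes $-p$. If there is no such junction, the word is $232$ without marks, which has value 0. For $\mathsf D$, the only positive contribution is $\alpha(2^*)=q$. In that case the right state is $0$ or $1^*$, and $\beta=-q$. □

Conversely, every weight function splits into weightings by dynamic programming.

**Lemma 6.** *Let $c$ be a weight function on the lists of a chain, and let every route have weight at most $b$. Then the gadgets have weightings with the following properties.*

1. *They add up to $c$, with $b$ subtracted at the last node. In particular, the pairs agree at every junction.*
2. *Every listed word has value at most 0.*
3. *They are integral if $c$ and $b$ are.*

*Proof.* For a junction $u$ and a state $s$, let $f_u(s)$ be the largest weight of a partial route from the first node up to and including $u$ that ends in $s$. Let $c(u,s)$ be the weight of the symbol underlying $s$.

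Give the state $s$ the weight $c(u,s)-f_u(s)$ in the gadget to the left of $u$, and the weight $f_u(s)$ in the gadget to its right. Inner nodes keep their weights, except that we subtract $b$ at the last node. The second property follows from the maximality of $f$ and, for the last gadget, from the choice of $b$. □

## 5. Facets with prescribed coefficients

We will use the two *steps*

$$U_1(p,q)=(p+q,q),\qquad U_2(p,q)=(p,p+q).$$

They are realized by $\mathsf A$ and by $\mathsf{AT}$, respectively. Starting from $(1,1)$, they generate every pair of coprime positive integers exactly once, see Calkin and Wilf [3]. Their inverses are realized by $\mathsf T\bar{\mathsf A}$ and by $\bar{\mathsf A}$. On positive pairs, all conditions of Table 1 hold in these realizations.

**Theorem 7.** *Let $k\ge3$. For $j\in[t]$, let $a_j>b_j\ge1$ be coprime integers such that $(a_j,b_j)$ is reached from $(1,1)$ in $s_j$ steps. Suppose that $G$ has an induced path on $10(s_1+\dots+s_t)+9$ nodes.*

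*Then $\mathrm P^\star_k(G)$ has a facet defining inequality with coprime integer coefficients in which, at distinct nodes $u_1,\dots,u_t$, the colors $1,2,3$ have the coefficients $a_j,\ a_j,\ a_j+b_j$.*

*Proof.* Begin a chain with $\mathsf{SA}$ and the pairs $(0,1)$ and $(1,1)$. For each $j$, climb from $(1,1)$ to $(a_j,b_j)$ and return to $(1,1)$ by the inverse steps. Finish with $\bar{\mathsf A}\bar{\mathsf S}$, passing through $(1,0)$.

Since $a_j>b_j$, the $j$th climb ends with $\mathsf A$, and the descent starts with $\mathsf T$. Hence $\mathsf A\bar{\mathsf A}$ does not occur. Let $u_j$ be the junction between these two gadgets. Each step uses at most five edges, so the chain fits into the induced path. All other nodes of $G$ get the list $\{0\}$ and weight 0.

Let $c$ be the integral weight function from Lemma 5. By Table 2, the symbols $0,1,2,3$ at $u_j$ have the weights $-a_j-b_j,\ -b_j,\ -b_j,\ 0$. This gives the stated coefficients. Moreover, color 3 at the first node has coefficient 1.

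Let $c'$ be a weight function that is constant on the routes, and apply Lemma 6 with $b$ equal to this constant. Every listed word lies on a route, so all listed words have value 0. Applying Lemma 4 from left to right shows that $c'$ is a multiple of $c$ on the lists, up to a constant at each node.

It remains to lift. Add the missing symbols to the lists one at a time, beginning with all missing zeros. Each new symbol occurs in some star subcoloring within the current lists. Give it the largest weight for which all these subcolorings have weight at most 0. This weight is an integer, and some subcoloring of weight 0 uses the new symbol.

By induction, every weight function that is constant on the subcolorings of weight 0 is a multiple of $c$, up to a constant at each node. Thus the final inequality defines a facet. □

Taking $b_j=1$ in Theorem 7 gives the first part of the next result. Consecutive Fibonacci numbers and Corollary 2 give the second.

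**Corollary 8.** *Let $k\ge3$ be fixed. Every finite set of positive integers occurs among the coprime integer coefficients of one facet of $\mathrm P^\star_k(P_n)$ if $n$ is large enough. The largest such coefficient over all facets is $2^{\Theta(n)}$.*

## 6. The Chvátal rank

The following lemma adapts the argument of Rothvoß and Sanità [12], which builds on [5, 11]. It follows a point outside the integer hull as it is pushed toward the boundary.

**Lemma 9.** *Let $0<\kappa\le1$, and let $m$ be sufficiently large in terms of $\kappa$. Let $P$ be an integral polytope, let $y\in P$, and let $e$ be an integral vector with $\|e\|_1\le2$. Suppose that*

1. *$y+\varepsilon e\notin P$ for all $\varepsilon>0$, and*
2. *every integral inequality $\langle a,x\rangle\le b$ that is valid for $P$ and has $1\le\langle a,e\rangle\le2^{m/2}$ satisfies $b-\langle a,y\rangle\ge\kappa\min\{\langle a,e\rangle,m\}$.*

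*If a polytope $L$ with integer hull $P$ is described by inequalities whose variables have integer coefficients of absolute value at most $2^{m/4}$, then its Chvátal rank exceeds $\kappa m^2/10$.*

*Proof.* For a valid integral inequality, write $\sigma=\langle a,e\rangle$ and $\gamma=b-\langle a,y\rangle\ge0$. The point $y+\varepsilon e$ satisfies the inequality if and only if $\sigma\varepsilon\le\gamma$. Put

$$\varepsilon_t=\kappa\,2^{-m/4-1}\Big(1-\frac1{\kappa m}\Big)^t .$$

For $t\le\kappa m^2/10$ and large $m$, the last factor is at least $\exp(-m/8)$. Hence $m2^{-m/2}\le\varepsilon_t\le\kappa$. We show that $y+\varepsilon_te\in L^{(t)}$ in this range.

For $t=0$, take an inequality describing $L$ and round down its right-hand side. If $\sigma\le0$, there is nothing to show. Otherwise $1\le\sigma\le2^{m/4+1}$, and so $\sigma\varepsilon_0\le\kappa\le\gamma$.

Now suppose that $y+\varepsilon_te\in L^{(t)}$ and that $y+\varepsilon_{t+1}e$ violates a cut for $L^{(t)}$. Then $\sigma\varepsilon_{t+1}>\gamma$ and $\sigma\varepsilon_t<\gamma+1$. Thus $\sigma\ge1$, and subtracting gives $\sigma\varepsilon_t<\kappa m$. In particular, $\sigma\le2^{m/2}$. But then

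$$\gamma<\sigma\varepsilon_t\le\kappa\min\{\sigma,m\},$$

which contradicts the second assumption. □

We construct a chain whose two halves multiply the coefficients at its two ends by two large integers, and whose middle compares the products. If the coefficient at the left end is not huge, the products will be able to agree only at the price of many errors.

A *program* is a sequence of $m$ blocks. Each block consists of 16 freely chosen steps, followed by $U_1,U_2,U_1,U_1$. There are $2^{16m}$ programs.

For a program $w$, let $Z_i(w)$ be the image of $(1,1)$ under its first $i$ steps. By induction, the entries of $Z_i(w)$ are at most the Fibonacci number $F_{i+2}$. The 20th power of the golden ratio is less than $2^{14}$, so the entries of $Z_{20m}(w)$ are at most $2\cdot2^{14m}$. Let $h(w)$ be the second entry of $Z_{20m}(w)$, and fix a program $w'$ that maximizes $h$.

A *run* of $w$ from $\sigma\in\mathbb Z$ is a sequence

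$$z_0=(\sigma,\sigma)+d_0,\qquad z_i=U_{w_i}(z_{i-1})+d_i\quad(i\in[20m]),$$

where $U_{w_i}$ is the $i$th step and $d_i\in\mathbb Z^2$. Its *error* is $E=\sum_i\|d_i\|_1$, and its *result* is the second entry of $z_{20m}$. The steps are nonnegative linear maps, and $Z_i(w)\ge(1,1)$. Hence induction gives, componentwise,

$$(\sigma-E)\,Z_i(w)\le z_i\le(\sigma+E)\,Z_i(w).\tag{3}$$

**Lemma 10.** *There is a constant $\eta>0$ such that, for all large $m$, some program $w$ has the following property. Take a run of $w$ from an integer $\sigma\in[1,2^{m/2}]$ and a run of $w'$ from any integer $\sigma'$. If their errors are $E$ and $E'$ and their results differ by $\delta$, then*

$$E+E'+|\delta|>\min\{\sigma/2,\ \eta m\}.$$

*Proof.* Suppose that $w$ fails, as witnessed by two runs $z$ and $z'$. Since $E\le\sigma/2$, inequality (3) shows that all $z_i$ are positive. It also shows that the first entry $p$ of $z_{20m}$ is at most $4\cdot2^{14.5m}$. Moreover,

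$$|\sigma'|\,h(w')\le(\sigma+E)\,h(w)+|\delta|+E'h(w').$$

Since $h(w)\le h(w')$, this implies $|\sigma'|\le2\sigma$.

Record $p$, $\sigma'$, $\delta$, and the vectors $d_i$ and $d_i'$ of both runs. We claim that this record determines $w$. Since $w'$ is fixed, the record determines the run $z'$, and therefore both entries of $z_{20m}$. If $z_i$ is known, then so is $z_i-d_i=U_{w_i}(z_{i-1})$. Because $z_{i-1}$ is positive, the first entry of this vector is the larger one exactly if $w_i=1$. We thus recover $w_i$ and $z_{i-1}$, which proves the claim.

Together, $\delta$ and the vectors $d_i,d_i'$ form an integral vector of dimension $80m+5$ and $\ell_1$-norm at most $g=\lfloor\eta m\rfloor$. There are at most $2^g\binom{80m+5+g}{g}$ such vectors. This is at most $2^{m/2}$ if $\eta$ is small enough and $m$ is large. The number of failing programs is then at most

$$4\cdot2^{14.5m}\cdot5\cdot2^{m/2}\cdot2^{m/2}<2^{16m}.\qquad\square$$

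Fix such a program $w$. Let $\mathsf H(w)$ be the sequence consisting of $\mathsf{SA}$, then the gadgets realizing $w$, and then $\mathsf{DAA}$. If it starts with the pair $(0,\sigma)$, it passes through the pairs

$$(0,\sigma),\ (\sigma,\sigma),\ \dots,\ \sigma Z_{20m}(w),\ (0,q),\ (q,q),\ (2q,q),\qquad\text{where } q=\sigma h(w).$$

The program ends with $U_1$, so the condition for $\mathsf D$ holds if $\sigma\ge0$. Now consider the chain

$$\mathsf C_m=\mathsf H(w)\ \mathsf T\ \overline{\mathsf H(w')}.$$

It has at most $200m+27$ nodes. Let $v$ be its first node.

The middle gadget maps $(2q,q)$ to its mirror image $(q,2q)$. So the standard weightings fit together if we start the left half with $h(w')$ and the right half with $h(w)$. Lemma 5 yields a weight function $c^\circ$ with

$$c^\circ(v,3)-c^\circ(v,0)=h(w')>0.\tag{4}$$

**Lemma 11.** *There is a constant $Q$, independent of $m$, such that some $Q$ routes of $\mathsf C_m$ together use every listed word of every gadget.*

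*Proof.* Each block ends with $\mathsf{AATAA}$. We claim that this sequence connects every state to every state. Naming each state as in the gadget that follows it, $\mathsf A$ allows the transitions

$$0,1^*,2\to2,\qquad 0,2^*,3\to1^*,\qquad 1\to0,1,2^*,3,$$

and $\mathsf T$ allows $2\to1$. Thus $\mathsf{AA}$ leads from every state to $2$, then $\mathsf T$ leads to $1$, and then $\mathsf{AA}$ leads to every state.

Cut $\mathsf C_m$ at junctions into segments of bounded length, each containing $\mathsf{AATAA}$ or its reverse. Since partial routes can always be extended, each segment connects all states at its two ends. We may therefore prescribe one listed word in every second segment and complete these choices to a route. A segment has boundedly many listed words, so boundedly many routes suffice. □

Fix these $Q$ routes.

**Proposition 12.** *There is a constant $\kappa\in(0,1]$ such that the following holds for all large $m$. Let $c$ be an integral weight function on the lists of $\mathsf C_m$, and let every route have weight at most $b\in\mathbb Z$. Let $\gamma$ be $b$ minus the average weight of the $Q$ routes, and let $\sigma=c(v,3)-c(v,0)$. If $1\le\sigma\le2^{m/2}$, then $\gamma\ge\kappa\min\{\sigma,m\}$.*

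*Proof.* Take the integral weightings of Lemma 6. Let $R$ be the sum of the absolute values of all listed words of all gadgets. The values are nonpositive, and along a route they add up to its weight minus $b$. Hence Lemma 11 gives $R\le Q\gamma$.

Read $\mathsf H(w)$ from the left. The pairs after $\mathsf{SA}$ and after each step form a run of $w$ from $\sigma$. Reading the other half from the right gives, in the same way, a run of $w'$ from some integer $\sigma'$.

Each step consists of at most two gadgets. Part 2 of Lemma 4 therefore bounds the errors of both runs by $O(R)$. Applied to the seven gadgets between the two programs, it also shows that the results differ by $O(R)$. Lemma 10 now gives

$$\min\{\sigma/2,\eta m\}<CR\le CQ\gamma$$

for an absolute constant $C$. □

For the upper bound, we use the following result of Eisenbrand and Schulz [8]. Let $L\subseteq[0,1]^N$ be a polytope with nonempty integer hull. Then every inequality that has a nonzero integral normal $a$ and is valid for the integer hull holds on $L^{(t)}$ for some $t=O(N^2+N\log\|a\|_\infty)$.

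**Theorem 13.** *For every fixed $k\ge3$, the Chvátal rank of $\mathrm L_k(P_n)$ is $\Theta(n^2)$.*

*More generally, let $k\ge3$, and let $G$ have an induced path on $n$ nodes. Let $L$ be a polytope with integer hull $\mathrm P^\star_k(G)$ that is described by inequalities whose variables have integer coefficients of absolute value at most $2^{n/1000}$. Then $L$ has Chvátal rank $\Omega(n^2)$, with absolute constants.*

*Proof.* Let $n$ be large and $m=\lfloor(n-27)/200\rfloor$, so that $n/1000\le m/4$. Place $\mathsf C_m$ on the induced path, and give all other nodes the list $\{0\}$. By Lemma 3, the average $y$ of the incidence vectors of the $Q$ routes lies in $\mathrm P^\star_k(G)$. Let $e$ be the unit vector of the coordinate $(v,3)$.

Suppose that $y+\varepsilon e$ is a convex combination of star subcolorings for some $\varepsilon>0$. Symbols outside the lists have value zero at this point, so none of the subcolorings uses them. By Lemma 5, they all have $c^\circ$-weight at most 0. But by (4), the point has $c^\circ$-weight $\varepsilon h(w')>0$. This contradiction proves the first assumption of Lemma 9.

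The second assumption follows from Proposition 12, applied with $c(u,0)=0$ and $c(u,r)=a_{ur}$. Hence the rank exceeds $\kappa m^2/10$.

For fixed $k$, the upper bound $O(n^2)$ for $\mathrm L_k(P_n)$ follows from Corollary 2 and the result of [8] with $N=nk$. □

*Remark 14.* In contrast, $O(k\log n)$ rounds of the lift-and-project closure of Balas, Ceria, and Cornuéjols [1] suffice for $\mathrm L_k(P_n)$. Fixing the $3k$ variables of three consecutive middle nodes to binary values leaves a product of two systems on paths of at most half the length. In each of them, every constraint again involves at most four consecutive nodes. The closure commutes with such fixings and with products. Once all these faces are integral, $3k$ further rounds give the integer hull.

## 7. Stable sets in graphs of bounded pathwidth

The *edge formulation* of the stable set problem consists of the bounds $0\le x\le1$ and of $x_u+x_{u'}\le1$ for all edges $\{u,u'\}$. We define a graph $H_n$ as follows.

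- For each $i\in[n]$, there is a *symbol clique* on the nodes $(i,s)$, $s\in\{0,1,2,3\}$.
- The nodes $(i,r)$ and $(i+1,r)$ are adjacent for $r\in[3]$.
- For each $i\in[n-3]$ and each ordered pair of distinct $r,s\in[3]$, there is a *pattern clique* on four new nodes. They are adjacent to $(i,r)$, $(i+1,s)$, $(i+2,r)$, and $(i+3,s)$, respectively.

The graph has at most $28n$ nodes and maximum degree at most 13. Bags consisting of four consecutive symbol cliques and one pattern clique show that its pathwidth is at most 19.

**Theorem 15.** *The edge formulation for $H_n$ has Chvátal rank $\Omega(n^2)$. This remains true after adding any valid inequalities whose variables have integer coefficients of absolute value at most $2^{n/1000}$.*

*Proof.* Choose $m$ as before and place $\mathsf C_m$ on $P_n$. We use only the symbol cliques of this chain and the cliques of its essential patterns.

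Each essential pattern is contradicted in all four positions by one of the $Q$ routes. To see this, note that color 3 at a junction excludes color 3 at its outer neighbor. For $\mathsf A$, take routes through $3212^*$, $0321$, and $1^*323$ for the left, middle, and right pattern. For $\mathsf T$ and $\mathsf D$, take a route through $303$. Reversed gadgets are symmetric.

For each of the $Q$ routes and each $j\in[4]$, we form a stable set. It contains the symbol nodes of the route. From each essential pattern clique, it contains the $j$th node if this node is not adjacent to a chosen symbol node. Otherwise it contains some other node with this property, which exists by Lemma 3. Let $y$ be the average of these $4Q$ stable sets. Let $e$ be the unit vector of $(v,3)$ minus that of $(v,0)$.

Suppose that $y+\varepsilon e$ is a convex combination of stable sets for some $\varepsilon>0$. Each of them meets all the cliques in use and selects only symbols from the lists. It therefore defines an assignment without equal adjacent colors and without essential patterns. As before, this contradicts Lemma 5 and (4).

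Next, let $\langle a,x\rangle\le b$ be integral and valid, with slack $\gamma$ at $y$. For each essential pattern clique, consider the smallest coefficient of $a$ on it and the difference between the largest and the smallest. Let $M$ be the sum of the smallest coefficients, and let $D$ be the sum of the differences.

For each such clique, one of the $4Q$ stable sets uses its lightest node and could use its heaviest node instead. These exchanges are independent for different cliques, so $D\le4Q\gamma$.

Regard the coefficients of the symbol nodes as a weight function. Every route extends to a stable set meeting all essential pattern cliques, and so has weight at most $b-M$. The average weight of the $Q$ routes is at least $\langle a,y\rangle-M-D$. If $1\le\langle a,e\rangle\le2^{m/2}$, Proposition 12 gives

$$(4Q+1)\gamma\ \ge\ \gamma+D\ \ge\ \kappa\min\{\langle a,e\rangle,m\}.$$

Lemma 9, with $\kappa/(4Q+1)$ in place of $\kappa$, completes the proof. □

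## 8. Conclusions

On a path, the variables for edges give a short complete description of star subcolorings for every number of colors. Without them, three colors already produce arbitrary facet coefficients and quadratic Chvátal rank. The latter is within a logarithmic factor of the maximum for any polytope in a unit cube of the same dimension.

Our gadgets need three colors, so we obtain no lower bound for $k=2$. We have also not tried to minimize the pathwidth in Theorem 15. It would be interesting to know the smallest pathwidth at which the stable set problem has superlinear Chvátal rank.
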